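# One Eigenvector Is Enough: Lossless Truncation of Spectral Embedding on Almost All Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral embedding makes set networks universal on graphs, but the known proof uses all $n$ eigenvectors, while practical models keep only a few. We show that on almost all graphs a single eigenvector already carries all the information. For a uniformly random graph, with probability tending to one, all but $o(n)$ eigenpairs of the random-walk normalized Laplacian **individually determine the graph**: no other graph has that eigenpair. These eigenvectors also have no basis ambiguity and are sign canonizable. Hence one canonized number per node, together with one eigenvalue, makes DeepSets universal and exactly invariant on almost all graphs, without access to the edges. The result is unconditional. Its proof uses the degree normalization arithmetically, since each prime that divides a degree supplies a test that a second graph would have to pass.

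## 1 Introduction

Laplacian eigenvectors are a standard positional encoding for graph neural networks. Ma, Wang and Wang [1] showed that a universal set network becomes universal on graphs when it receives the whole eigendecomposition. They also introduced Maximal Axis Projection (MAP) to remove sign and basis ambiguity in pre-processing. Stronger canonizations have followed [2, 3].

There is a gap between this theory and its use. The universality theorem needs $n$ eigenvectors, whereas the experiments in [1] use between 3 and 16. For a truncated embedding, [1] gives only an error bound in terms of the discarded eigenvalues. On a random graph, any $o(n)$ nontrivial eigenpairs carry a vanishing fraction of the nontrivial spectral energy, so that bound suggests that truncation loses nearly everything.

Spectral identification theorems for random graphs also use the entire spectrum (Table 1). Irreducibility of the characteristic polynomial would let one eigenvector determine the others by Galois conjugation. However, the irreducibility theorem for random symmetric matrices [6] assumes the extended Riemann hypothesis (ERH). It also needs independent entries, which degree normalization destroys.

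**Table 1.** Spectral data that determine the input.

| Work | Data | Matrix | Inputs | Unconditional |
|---|---|---|---|---|
| Ma et al. [1] | $n$ eigenpairs | normalized Laplacian | all graphs | yes |
| Arvind et al. [4] | all eigenvalues and angles | adjacency | almost all graphs | yes |
| Xiang [5] | spectra of graph and complement | adjacency | almost all graphs | yes |
| Consequence of [6] | one eigenpair | symmetric $\pm1$ | almost all matrices | no (ERH) |
| This paper | **one eigenpair** | normalized Laplacian | almost all graphs | **yes** |

Our contributions are as follows.

- We prove that almost every graph is determined by almost any one of its normalized Laplacian eigenpairs. Uniqueness holds against all other graphs, including atypical ones.
- We show that these eigenvectors are canonized by MAP. This lowers the number of eigenvectors in the universality theorem from $n$ to one on almost all graphs.
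- We prove a super-exponential bound on integer relations satisfied by eigenvectors. Such a bound cannot come from resampling one node, which has only $n-1$ random bits.

## 2 Benefits and Limits of Truncated Spectral Embedding

Let $G$ be a graph on $[n]$. Let $A$ be its adjacency matrix, either without self-loops or with a self-loop at every node as in [1]. All results hold under both conventions. Put
$$d=A\mathbf 1,\qquad D=\operatorname{diag}(d),\qquad P=D^{-1}A .$$
We consider graphs for which $D$ is invertible.

An eigenpair $Py=\lambda y$ gives the eigenpair $(1-\lambda,y)$ of the random-walk Laplacian $I-P$. It also gives the eigenpair $(1-\lambda,D^{1/2}y)$ of the symmetric normalized Laplacian $I-D^{-1/2}AD^{-1/2}$. Throughout, $G$ is uniformly random, and *whp* means with probability $1-o(1)$.

**Definition 1.** An eigenvalue $\lambda$ of $P$, with eigenvector $y$, is **complete** if:

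- $\lambda$ is simple;
- $x^\top y\neq0$ for every nonzero $x\in\{0,\pm1\}^n$;
- $G$ is the only graph on $[n]$ whose matrix $P'$ satisfies $P'y=\lambda y$.

The first condition removes basis ambiguity. The second makes the numbers $|y_i|$ distinct and nonzero, so MAP (with its tunable constant set to zero) fixes the sign by making the entry of largest modulus positive. The third implies that $\lambda$ and the unordered entries of $y$ determine $G$ up to isomorphism.

**Theorem 1.** *Whp, all but $o(n)$ eigenvalues of $P$ are complete.*

**Universality of one eigenvector.** Order the eigenvalues decreasingly, and let $y_j^*$ be the $j$-th unit eigenvector with its MAP sign.

**Corollary 1.**

1. *There is $k=o(n)$ such that whp the $k$ lowest eigenpairs of the symmetric normalized Laplacian determine $G$.*
2. *For all but $o(n)$ indices $j$, there is an isomorphism-closed class $\mathcal C_j$ containing almost all graphs with the following property. Let $f(X,G)$ be a continuous invariant function of $G\in\mathcal C_j$ and of node features $X$ in a compact permutation-invariant set. Any universal set network approximates $f$ uniformly from the input $[X,\lambda_j\mathbf 1,y_j^*]$. The resulting model is exactly sign, basis and permutation invariant.*

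All proofs are in Appendix B.

**Remark.** The theorem does not locate the exceptional eigenvalues. The eigenvalue $1$ is always one of them, and we do not prove that the Fiedler eigenvalue is complete. The theorem also concerns information, and gives no efficient decoder. A precision of $O(n^2\log n)$ bits per entry suffices (Appendix B.6), while counting graphs shows that $\Omega(n)$ bits per entry are necessary.

## 3 Why One Eigenvector Determines the Graph

The proof answers three questions.

1. What must happen for two graphs to share an eigenpair? (Section 3.1)
2. Why is this super-exponentially unlikely? (Section 3.2)
3. How much of the spectrum does one eigenvector control? (Section 3.3)

### 3.1 From Graphs to Integer Relations

Suppose two graphs share $(\lambda,y)$, and their adjacency matrices have different $i$-th rows $a$ and $b$. Write $|a|$ for the number of ones in $a$. Then $a^\top y/|a|=\lambda y_i=b^\top y/|b|$, so $y$ is orthogonal to
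$$x=|a|\,b-|b|\,a\ne0 .$$
This vector belongs to the set $\mathcal X$ of nonzero integer vectors that have at most four distinct entries, each of modulus at most $n$.

For $x\in\mathbb Z^n$, define
$$L(x)=\operatorname{span}_{\mathbb Q}\{P^kD^{-1}x:k\ge0\}.$$
If $x^\top y=0$, then $y$ is orthogonal to $L(x)$ in the inner product given by $D$. The next theorem shows that this leaves little room for $y$.

**Theorem 2.** *Fix $\theta\in(0,1)$. Whp, $\operatorname{codim}L(x)<\theta n$ for every $x\in\mathcal X$.*

### 3.2 Normalization Supplies Independent Tests

The set $\mathcal X$ has about $4^n$ elements, so Theorem 2 requires a very small failure probability for each. Say that $x$ is **$w$-varied** if there are $w$ disjoint pairs of nodes $\{t,t'\}$ with $x_t/d_t\ne x_{t'}/d_{t'}$.

**Theorem 3.** *Fix $\theta\in(0,1)$ and put $\varepsilon=\theta/50$. There are $c>0$ and an event $\mathcal G$, holding whp, such that for large $n$*
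$$\Pr\bigl[\mathcal G,\ x\text{ is }w\text{-varied},\ \operatorname{codim}L(x)\ge\theta n\bigr]\le w^{-cn}$$
*for every fixed $x\in\mathbb Z^n$ with $\|x\|_\infty\le e^{\log^2n}$ and every integer $w$ with $\lfloor\sqrt{\log n}\rfloor\le w\le n^{\varepsilon/4}$.*

The nontrivial eigenvalues of $P$ are $O(n^{-1/2})$. A nonzero rational product of $\theta n$ of them therefore has a huge denominator, built from primes that divide degrees. For each such prime $p$, a calculation modulo $p^2$ imposes many equations on the edges at nodes whose degree is divisible by $p$. Each node takes part in boundedly many of these tests, so their probabilities multiply up to a constant in the exponent.

### 3.3 Most Eigenvalues Have Linear Algebraic Degree

A rational invariant subspace that contains $y$ has dimension at least the algebraic degree of $\lambda$. The following theorem therefore completes the argument.

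**Theorem 4.** *For every $\delta>0$ there is $\theta>0$ such that, for large $n$, with probability at least $1-\delta$, all but $\delta n$ eigenvalues of $P$ have degree at least $\theta n$ over $\mathbb Q$.*

## 4 Conclusion

On almost all graphs, spectral embedding is highly redundant: almost any single eigenpair is canonizable and determines every edge. Two questions remain open. The first is whether every nontrivial eigenpair is complete. By Theorem 2, it would suffice to exclude nontrivial eigenvalues of sublinear algebraic degree. The second is whether the graph can be recovered from one eigenpair in polynomial time.

## Appendix A. Related Work

**Canonization.** Sign and basis ambiguity can be handled by invariant architectures [7] or by canonization [1, 2]. Hordan, Dym and Seppelt [3] give a complete canonization for simple spectra. These methods aim to preserve the information in the eigenvectors they receive. We ask how much information those eigenvectors contain.

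**Spectral identification.** Besides [4, 5], reconstruction from eigenspaces is studied in [8, 9]. O'Rourke and Touri [10] prove that a prescribed vector, such as $\mathbf 1$, is whp orthogonal to no adjacency eigenvector. Theorem 2 treats exponentially many vectors at once. Eigenvalue gaps of the unnormalized Laplacian are studied in [11].

**Techniques.** Reduction modulo primes is a standard way to control rational factors of random polynomials and matrices [6, 12, 13]. Theorem 4 follows that approach, and ends with Chebyshev's method for finding large prime factors. The corank walk and decoupling come from Costello, Tao and Vu [14]. Lemma 1(b) is a finite-field form of a Halász-type inequality (compare [15]). Degree-preserving switchings are a classical tool of McKay and Wormald. The main new ingredient is the use of the primes dividing the degrees in Appendix B.3.

## Appendix B. Proofs

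### B.1 Preliminaries

We write $A_{I,J}$ for a submatrix and $A_I$ for a principal submatrix. A square submatrix is *off-diagonal* if its row and column sets are disjoint. A bit is *balanced* if it equals $1$ with probability in $[1/3,2/3]$. An *atom* of a random variable is the probability of a single value. Constants $c,C>0$ may change between occurrences.

We use Finner's inequality [16]. If $F_1,\dots,F_t$ are nonnegative functions of independent variables, and each variable affects at most $k$ of them, then $\mathbb E\prod F_i\le\prod(\mathbb EF_i^k)^{1/k}$.

**Lemma 1.** *Let $p$ be an odd prime, $\zeta$ a vector of independent balanced bits, and $v_i$ vectors in a finite $\mathbb F_p$-space.*

*(a) If the $v_i$ span dimension $r$, the atoms of $\sum\zeta_iv_i$ are at most $(2/3)^r$.*

*(b) If the $v_i$ include $N$ disjoint linearly independent $r$-tuples, these atoms are at most $(C/p+C/\sqrt N)^r$.*

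*(c) Let $Q(\zeta)$ be $\zeta^\top X\zeta$ plus an affine function, where the symmetric matrix $X$ over $\mathbb F_p$ has a nonsingular off-diagonal $r\times r$ submatrix. The atoms of $Q$ are at most $C(1/p+1/\sqrt r)^{1/2}$. Moreover, for every real $\tau$,*
$$\bigl|\mathbb E\exp\bigl(2\pi i(Q/p+\tau\textstyle\sum_j\zeta_j)\bigr)\bigr|\le2e^{-c_pr}.$$

*Proof.* For (a), condition on all bits except those of a basis.

For (b), put $g(u)=\exp(-c\|u/p\|^2)$, where $\|\cdot\|$ is distance to $\mathbb Z$. Fourier inversion bounds an atom by $\mathbb E_\omega\prod_i g(\omega(v_i))$, with $\omega$ a uniform linear functional. Hölder's inequality over the $N$ tuples bounds this by $(\mathbb E_{u\in\mathbb F_p}g(u)^N)^r$, which gives the claim.

For (c), let the submatrix be $X_{I,J}$ and condition on the bits outside $I\cup J$. Let $\zeta_I'$ be an independent copy of $\zeta_I$. By Cauchy–Schwarz, the square of either quantity is at most the average of the corresponding quantity for the function
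$$\zeta_J\mapsto Q(\zeta_I,\zeta_J)-Q(\zeta_I',\zeta_J).$$
This function is affine, with coefficient vector $2(\zeta_I-\zeta'_I)^\top X_{I,J}$. By (a) and a union bound, at least $r/100$ coefficients are nonzero, except with probability $e^{-cr}$. Now apply (b) with one-element tuples for the atoms, and independence for the Fourier coefficient. ∎

Let $m_k$ be the number of nodes whose degree is divisible by $k$.

**Lemma 2.** *Whp $G$ is **typical**, meaning that the following hold.*

- **(T1)** *$\|A-\frac12\mathbf 1\mathbf 1^\top\|\le C\sqrt n$, and $A$ has real corank $o(n)$.*
- **(T2)** *All $|d_i-n/2|$, and all $|m_k-n/k|$ for $k\le n$, are at most $C\sqrt{n\log n}$.*
- **(T3)** *For any $w\le2\sqrt{\log n}$ nodes, each adjacency pattern to them occurs on $(1+o(1))2^{-w}n$ nodes.*
- **(T4)** *Every off-diagonal $k\times k$ submatrix with $k\ge\log^2n$ has rank at least $k/2$ modulo every prime $p\le n$.*

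*Proof.* (T1) follows from the Füredi–Komlós bound [17] and the semicircle law. The degree bound and (T3) are Chernoff bounds.

Unimodality of the binomial distribution gives $\Pr[k\mid d_i]=1/k+O(n^{-1/2})$. Each edge affects two degrees, so Finner's inequality applied to exponential moments gives $\Pr[|m_k-\mathbb Em_k|>t]\le2e^{-t^2/n}$. This proves (T2).

For (T4), a given submatrix fails only if half its rows lie in the span of the others. This has probability at most $2^{k-k^2/4}$. There are at most $n^{2k+1}$ choices of submatrix and prime. ∎

By (T1) and (T2), every eigenvalue of $P$ other than the simple eigenvalue $1$ is $O(n^{-1/2})$.

### B.2 Random Pencils Are Almost Cyclic

A *pencil* is a matrix $M(z)=zN-B$, with $N,B$ symmetric $k\times k$ matrices over $\mathbb F_p$. It is *regular* if $\det M\ne0$. In that case the module
$$\mathcal M=\mathbb F_p[z]^k/M\,\mathbb F_p[z]^k$$
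has dimension $\deg\det M$.

Let $[\cdot]_-$ denote the negative-power part of a Laurent series in $1/z$. For a polynomial vector $\mu$, write $[M^{-1}\mu]_-=\sum_{j\ge1}c_jz^{-j}$. The vector $M[M^{-1}\mu]_-$ is a polynomial congruent to $\mu$, and its only term of nonnegative degree is $Nc_1$. Thus $\mu\equiv Nc_1$, and so
$$\mu\mapsto c_1\text{ is injective on }\mathcal M,\qquad e_1,\dots,e_k\text{ span }\mathcal M\text{ over }\mathbb F_p.\tag{1}$$

Fix a projection of $\mathcal M$ onto its largest cyclic direct summand $\mathcal R$, which we identify with a quotient ring of $\mathbb F_p[z]$. The *defect* is $\tau=\dim\mathcal M-\dim\mathcal R$. No cyclic submodule has dimension greater than $\dim\mathcal R$.

Now let $M_k$ be the leading $k\times k$ block of a larger pencil, and let $b_k$ be the column that borders it in $M_{k+1}$. Define $\operatorname{loss}_k=\dim\mathcal R_k/(b_k)$. Since $\mathcal M_{k+1}/\langle e_{k+1}\rangle\cong\mathcal M_k/\langle b_k\rangle$, regular blocks satisfy
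$$\tau_{k+1}\le\dim\mathcal M_k/\langle b_k\rangle\le\tau_k+\operatorname{loss}_k.\tag{2}$$
The same inequalities hold for the $\pi$-primary parts, for each irreducible polynomial $\pi$.

**Lemma 3.** *Fix $p$ and $c_1>0$. Suppose that, given $M_k$, the column $b_k$ vanishes in each $t$-dimensional quotient ring of $\mathcal R_k$ with probability $O(ke^{-c_1t})$. Then $\operatorname{loss}_k\le k^{1-c}$ with probability $1-o(1/k)$.*

*Proof.* The quotients correspond to the monic divisors of a polynomial $g$ of degree at most $k$. Put $\rho=e^{-c_1/2}$. Splitting the irreducible factors at degree $\frac12\log_pk$ gives $\sum_{\pi\mid g}\rho^{\deg\pi}=O(k^{1-c'})$ for some $c'>0$. The number of divisors of degree $t$ is therefore at most
$$\rho^{-t}\prod_{\pi\mid g}(1-\rho^{\deg\pi})^{-1}\le\rho^{-t}e^{O(k^{1-c'})}.$$
Sum the assumed bound over $t>k^{1-c'/2}$. ∎

**Lemma 4.** *Let $W$ be a symmetric $m\times m$ matrix with fixed diagonal and independent balanced bits above it. Let $p$ be an odd prime.*

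*(a) The probability that $W$ is singular modulo $p$ tends to $0$ as $\min(p,m)\to\infty$.*

*(b) Let $M=M^0(z)-W$ for a fixed pencil $M^0$. Assume that $p$ is fixed, or that $p\ge m^\varepsilon$ and $M^0$ is diagonal. With probability $1-o(1)$, either some $M_k$ with $k\ge m/4$ is not regular, or $\tau_m\le m^{1-c}$.*

*Proof.* Lemma 1(a) and a union bound give the following with probability $1-o(1)$:
$$W_{[k]\setminus I,\,I}\text{ has independent columns mod }p\quad\text{for all }k\ge m/4,\ I\subseteq[k],\ |I|\le\sqrt m.\tag{3}$$
Expose one row and column at a time. Bordering a symmetric matrix raises its corank by at most one. It lowers the corank by one if the new column lies outside the old column space.

(a) If $W_k$ is singular, (3) shows that a nonzero kernel vector has more than $\sqrt m$ nonzero entries. By Lemma 1(b), the corank drops except with probability $\beta=o(1)$.

If $W_k$ is invertible, take $I$ with $|I|=\lfloor\sqrt m\rfloor$. By (3), no nonzero vector is supported on $I$ together with its image under $W_k$. Hence $(W_k^{-1})_{[k]\setminus I,I}$ has full column rank. By Lemma 1(c), $W_{k+1}$ is invertible except with probability $\beta$, after enlarging $\beta=o(1)$.

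Suppose $W_m$ is singular. Consider the $j$ steps since the last invertible block of order at least $m/4$, or since time $m/4$ if there is none. At least $j/4$ of them were exceptional. The total probability is at most $\sum_{j\ge1}2^j\beta^{j/4}=o(1)$.

(b) Stop the exposure at the first nonregular block of order at least $m/4$. Let $r_k(\pi)$ be the corank of $M_k$ modulo an irreducible $\pi$. By (1) and Lemma 1(a), a positive corank fails to drop with probability at most $(2/3)^{r_k(\pi)}$.

At most $m$ irreducibles divide each $\det M_k$. So whp every corank above $C\log m$ drops at every step, and all coranks are $O(\log m)$ after time $m/2$. A corank of at least two has drift at most $-1/9$. Put $K=\lceil\log^2m\rceil$. By Azuma's inequality and a union bound over $\pi\mid\det M_{m-K}$, whp every $\pi$ has corank at most one at some time in $[m-K,m]$. At that time its part of the defect is zero. Therefore (2) gives
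$$\tau_m\le\sum_{k=m-K}^{m-1}\operatorname{loss}_k .$$

For fixed $p$, conclude by (1), Lemma 1(a) and Lemma 3.

For $p\ge m^\varepsilon$, consider an irreducible $\pi$ with $\mathcal R_k/(\pi)\neq0$. The images of the $e_i$ in this field form a nonzero kernel vector of $M_k$. By (3), it has more than $\sqrt m$ nonzero entries. Lemma 1(a) and (b) then give
$$\mathbb E\operatorname{loss}_k\le\sum_\pi\deg\pi\sum_{j\ge1}\min\{m^{-c},(2/3)^j\}=O(m^{1-c}\log m).$$
Markov's inequality finishes the proof. ∎

### B.3 Proof of Theorem 3

For a prime $p$, use the notation
$$S=\{i:p\mid d_i\},\quad S_2=\{i:p^2\mid d_i\},\quad O=[n]\setminus S,\quad m=|S|=m_p,$$
$$E=D_S/p,\qquad M(z)=zE-A_S .$$

**Step 1. Most primes are good.** Give $p$ the weight $m_p\log p$. The total weight is at most $n\log n$. Call $p$ *good* if:

- $p\ge n^\varepsilon$, $n^{0.1}\le m\le2n^{1-\varepsilon}$, and $|S_2|=o(m)$;
- $M$ is regular modulo $p$, and $\dim\mathcal R=(1-o(1))m$.

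The $o(\cdot)$ terms here are the uniform ones obtained below. Let $\mathcal G$ be the event that $G$ is typical and that the primes which are not good have total weight at most $\frac\theta{10}n\log n$. We show that $\mathcal G$ holds whp.

By (T2) and Mertens' estimate, the primes in
$$[2,n^\varepsilon]\cup[n^{1/4-\varepsilon},n^{1/4+\varepsilon}]\cup[n^{1/2-\varepsilon},n^{1/2}]$$
have weight at most $(4\varepsilon+o(1))n\log n$. Discard them. Only $O(\sqrt{n\log n})$ other primes divide a degree, so those with $m<n^{0.1}$ have weight $o(n)$. Discard these too.

Next consider $n^{1/4+\varepsilon}\le Q\le n^{1/2-\varepsilon}$. If $u\in[Q,2Q]$ and $u^2$ divides a degree, then $n/(2u^2)$ is within $n^{-\varepsilon}$ of an integer. Van der Corput's second derivative test [18, Theorem 2.2] gives
$$\Bigl|\sum_{Q\le u\le2Q}e^{\pi ihn/u^2}\Bigr|\le C\bigl(Q(hn/Q^4)^{1/2}+(hn/Q^4)^{-1/2}\bigr).$$
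The Erdős–Turán inequality with frequencies $h\le n^{\varepsilon/2}$ shows that there are $O(Qn^{-\varepsilon/2})$ such $u$. Summing over dyadic $Q$, the primes in this range with $S_2\ne\varnothing$ have weight $o(n)$. Discard them.

Every remaining prime has either $S_2=\varnothing$, or $p<n^{1/4-\varepsilon}$ and $|S_2|\sim n/p^2$. In the latter case $\sqrt n\le|S_2|=o(m)$.

Condition on the degree sequence and fix a remaining prime. We make the entries of $A_S$ independent by conditioning further. Put $B=\lfloor n^{\varepsilon/4}\rfloor$, and choose distinct random nodes $u_{i,b},v_{i,b}\in O$ for $i\in S$ and $b\le B$. For $i<j$ in $S$, consider the $B$ potential paths
$$i,\ u_{j,b},\ v_{i,b},\ j .$$
All these paths are edge-disjoint. Call a path *active* if its edge pattern is $010$ or $101$.

Reveal which paths are active, and all edges that lie neither inside $S$ nor on an active path. Reveal also the numbers
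$$\sigma_{ij}=A_{ij}+\#\{\text{paths for }ij\text{ with pattern }101\}.$$
These data determine all degrees. Given them, the $A_{ij}$ are independent, and $\Pr[A_{ij}=1]=\sigma_{ij}/(k_{ij}+1)$, where $k_{ij}$ counts the active paths for $ij$.

In a typical graph, (T1) shows that each successive path for $ij$ has each active pattern with probability $1/8+o(1)$. By Azuma's inequality, all the bits $A_{ij}$ are thus balanced, except with probability $o(1)$.

Order $S$ with $S_2$ first. By Lemma 4(a), with probability $1-o(1)$ the matrix $A_{S_2}$ is empty or invertible modulo $p$. Then $\deg\det M_k=k-|S_2|$ for all $k\ge|S_2|$, and Lemma 4(b) shows that $p$ is good with probability $1-o(1)$. By Markov's inequality, the failing primes whp have weight $o(n\log n)$. Since $4\varepsilon<\theta/10$, the event $\mathcal G$ holds whp.

**Step 2. Large codimension is visible at many primes.** Assume $\mathcal G$, and let $L=L(x)$ have codimension at least $\theta n$. Let $\bar L$ be the reduction of $L\cap\mathbb Z^n$ modulo $p$, and set
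$$s_p=m_p-\dim(\bar L\cap\mathbb F_p^S).$$

Let $\varpi$ be the product of the nonzero eigenvalues of $P$ on $\mathbb Q^n/L$. It is a nonzero rational number. By (T1),
$$|\varpi|\le(C/\sqrt n)^{\theta n-o(n)} .$$

Let $\Lambda\subseteq\Lambda'$ be the images of $\mathbb Z^n$ and $D^{-1}\mathbb Z^n$ in this quotient. We have $P\Lambda\subseteq\Lambda'$. In a Smith basis for the two lattices, every minor of $P$ therefore has denominator dividing $[\Lambda':\Lambda]$. So does $\varpi$, which is a sum of principal minors.

In $\Lambda'/\Lambda$, the elements $e_i/p$ with $i\in S$ generate a subgroup of order $p^{s_p}$. Its index in the $p$-primary part is at most $p^{\sum_{a\ge2}m_{p^a}}$. By (T2), $\sum_p\sum_{a\ge2}m_{p^a}\log p=o(n\log n)$. The denominator of $\varpi$ is at least $1/|\varpi|$, so
$$\sum_ps_p\log p\ge(\theta/2-o(1))\,n\log n .$$

Thus $\sum_{p\text{ good}}s_p\ge(0.4\theta-o(1))n$. Each degree has at most $1/\varepsilon$ good prime factors, so $\sum_{p\text{ good}}m_p\le n/\varepsilon$. With $\gamma=\varepsilon\theta/10$, it follows that
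$$\sum_{p\text{ good},\ s_p\ge\gamma m_p}m_p\ge\theta n/4.\tag{4}$$

**Step 3. Each such prime imposes equations.** Fix a prime counted in (4). Put
$$r(z)=(zD/p-A)^{-1}x=p\,(z-pP)^{-1}D^{-1}x\in L\otimes\mathbb Q(z).$$
Writing $r=(r_S,pv)$, we have
$$Mr_S-pA_{S,O}v=x_S,\qquad(zD_O-pA_O)v-A_{O,S}r_S=x_O.\tag{5}$$
Modulo $p$, this system is block triangular with nonzero determinant. We may therefore expand $r_S$ and $v$ in $(\mathbb Z/p^2)((1/z))$.

Let $h$ be the least common denominator of $M^{-1}x_S$ over $\mathbb F_p$, and put $q=hM^{-1}x_S\in\mathbb F_p[z]^S$. If $x_S\equiv0$, then $h=1$ and $q=0$. Otherwise the entries of $q$ have no common factor. Indeed, by $Mq=hx_S$, such a factor would divide $h$, contrary to minimality.

For $t\in O$, write $a_t=A_{S,t}$, and define
$$\eta=\sum_{t\in O}\frac{a_t^\top q+hx_t}{d_t}\,a_t\in\mathbb F_p[z]^S .$$
Lift $h$ to $\mathbb Z[z]$. By (5), $zhv$ is a polynomial modulo $p$, and
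$$zh\,r_S\equiv zhM^{-1}x_S+pM^{-1}\eta\pmod{p^2}.$$

The series $[zhM^{-1}x_S]_-$ is divisible by $p$, and multiplying it by $M$ gives a polynomial. So it equals $pM^{-1}\eta_0$ for a polynomial vector $\eta_0$ determined by $M$ and $x_S$. Hence
$$[zh\,r]_-\equiv p\,\bigl([M^{-1}(\eta_0+\eta)]_-,\,0\bigr)\pmod{p^2}.$$

Every integer linear form vanishing on $L$ vanishes on $r$, and the reductions of these forms cut out $\bar L$. So all coefficients of $[M^{-1}(\eta_0+\eta)]_-$ lie in $\bar L\cap\mathbb F_p^S$. By (1), the submodule generated by $\eta_0+\eta$ has dimension at most $m-s_p$.

Consequently $\eta_0+\eta$ vanishes in a quotient ring $\mathcal A$ of $\mathcal R$ with $s:=\dim\mathcal A\ge0.9\gamma m$. There are at most $2^m$ such quotients. Let $f\in\mathcal A^S$ list the images of the $e_i$. Its entries span $\mathcal A$, and $Mf=0$. The condition becomes
$$\sum_{t\in O}d_t^{-1}(a_t^\top f)(a_t^\top q+hx_t)=-\eta_0\quad\text{in }\mathcal A.\tag{6}$$

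**Step 4. The equations have large rank.** We claim that if $x_S\not\equiv0\pmod p$, then
$$\dim\operatorname{span}\{f_iq_j+f_jq_i:i\ne j\}\ge\gamma m/4.\tag{7}$$

First allow $i=j$, and let $\beta$ be the resulting dimension. Extend scalars to $\bar{\mathbb F}_p$. Write $f(a)=a^\top f$ and $q(a)=a^\top q$. The entries of $q$ generate the unit ideal, so $q(a)$ is a unit for generic $a$. Fix such an $a$. The subspace
$$U=\{b:f(a)q(b)+f(b)q(a)=0\}$$
has codimension at most $\beta$. On $U$ we have $f(b)=\kappa q(b)$, with $\kappa=-f(a)/q(a)$.

The space $f(U)$ has dimension at least $s-\beta$. The ring has finitely many ideals, so for generic $b'\in U$ the ideal $(f(b'))$ contains $f(U)$. This ideal lies in $(q(b'))$. Multiplication by $q(b')$ thus has a kernel of dimension at most $\beta$. Finally,
$$f(b)q(b')+f(b')q(b)=2f(b)q(b')\qquad(b\in U).$$
These elements span dimension at least $s-2\beta$. Hence $\beta\ge s/3$.

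To remove the diagonal terms, return to $\mathbb F_p$. For a linear functional $\omega$ on $\mathcal A$, put $\Theta=\omega(fq^\top)$. The relations $A_Sf=zEf$ and $A_Sq=zEq-hx_S$ give
$$A_S\Theta E-E\Theta A_S=E\,\omega(hf)\,x_S^\top .$$
So for $\Sigma=\Theta+\Theta^\top$, the matrix $A_S\Sigma E-E\Sigma A_S$ has rank at most two.

Put $k=\lceil\log^2n\rceil$. Suppose that the diagonal matrices among the $\Sigma$ form a space of dimension at least $|S_2|+2k$. Then their entries can be prescribed freely on some $2k$ nodes outside $S_2$. Split these into $k$-sets $I,J$, and choose $\Sigma E$ equal to $0$ on $I$ and $1$ on $J$. The $(I,J)$ block of $A_S\Sigma E-E\Sigma A_S$ is then $A_{I,J}$, contradicting (T4).

The map $\omega\mapsto\Sigma$ has rank $\beta$. Deleting the diagonal lowers that rank by at most $|S_2|+2k=o(m)$. This proves (7).

**Step 5. Combining the primes.** Suppose also that $x$ is $w$-varied. By (4), we can choose a set $\mathcal Q$ of the primes counted there, with $\theta n/10\le\sum_{\mathcal Q}m_p\le\theta n/8$, such that one of two cases holds.

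- *Linear case:* $x_S\equiv0$ for every $p\in\mathcal Q$. Take $N=w$ disjoint pairs with $x_t/d_t\ne x_{t'}/d_{t'}$.
- *Quadratic case:* $x_S\not\equiv0$ for every $p\in\mathcal Q$. Take $N=\lfloor n^{1-\varepsilon/4}\rfloor$ disjoint pairs with $d_t=d_{t'}$, outside all the sets $S$. These exist by (T2).

Let $T$ be the union of the pairs. Call a node outside $T$ *skewed* if its number of neighbors in $T$ is outside $[0.8N,1.2N]$. Applying (T1) to $\mathbf 1_T$ shows that $O(n/N)$ nodes are skewed.

In the quadratic case, discard every prime whose set $S$ contains a skewed node. In the linear case, discard those for which more than $\gamma m/2$ nodes of $S$ are skewed. Also discard, in that case, the $O(w\log^2n)$ primes dividing some $d_td_{t'}(x_td_{t'}-x_{t'}d_t)$. Recall that $m_p\le2n^{1-\varepsilon}$ and that each node lies in at most $1/\varepsilon$ sets $S$. The discarded primes therefore have $\sum m_p=o(n)$, and the others have $\sum m_p\ge\theta n/20$.

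There are $e^{o(n)}$ choices for $\mathcal Q$, the ordered list of pairs, and the degrees on $T$. Fix one choice, treating those degrees as constants in (6), without conditioning on them.

Reveal all edges that do not join $T$ to its complement. For each $j\notin T$, also reveal its number of neighbors in $T$. This determines $S$, $M$, $\eta_0$ and the available rings $\mathcal A$. We need only consider outcomes for which these data have the properties above. The columns $A_{T,j}$ remain independent, each uniform with a prescribed sum. Equation (6) depends only on the columns with $j\in S$.

Say that $j$ *splits* a pair if it is adjacent to exactly one of its two nodes. Expose the sums $A_{tj}+A_{t'j}$ one pair at a time. For each of the first $N/10$ pairs, the nonskewed nodes split it independently, each with conditional probability at least $1/6$. Given all these sums, the orientations of the split pairs are independent fair bits.

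*Linear case.* The random part of (6) is $\sum_{j\in S}c_jf_j$, where $c_j=\sum_{t\in T}A_{tj}x_t/d_t$. A nonskewed node splits at least $w/100$ pairs except with probability $e^{-cw}$. By Lemma 1(b), its coefficient $c_j$ has atoms at most $C/\sqrt w$. The $c_j$ are independent, and the nonskewed $f_j$ span dimension at least $\gamma m/4$. Thus (6) has probability at most $(C/\sqrt w)^{\gamma m/4}$.

*Quadratic case.* A pair contributes a quadratic polynomial in its orientation bits. If $i\neq j$ both split it, their bits have mixed coefficient $2d_t^{-1}(f_iq_j+f_jq_i)$. Generate the orientations for each pair by drawing two independent samples and selecting one with a fair coin. Let $v_t\in\mathcal A$ be the difference between the two contributions.

Put $r=\lceil\gamma m/4\rceil$. Given any subspace of dimension less than $r$, (7) provides a functional that vanishes on it but not on some mixed coefficient. With probability at least $1/36$, both corresponding nodes split the next pair. The functional of that pair's contribution is then nonconstant in their two bits, whatever the other bits are. So $v_t$ leaves the subspace with probability at least $1/144$.

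Collecting vectors greedily, we obtain $cN/r\ge w$ disjoint independent $r$-tuples among the $v_t$, except with probability $e^{-cN}\le n^{-m}$. Applying Lemma 1(b) to the selecting coins again bounds the probability of (6) by $(C/\sqrt w)^{\gamma m/4}$.

Summing over the at most $2^m$ rings, the test at $p$ is passed with probability at most $w^{-\gamma m_p/10}$. Each column affects at most $1/\varepsilon$ tests. By Finner's inequality, all tests are passed with probability at most
$$\prod_{p\in\mathcal Q}w^{-\varepsilon\gamma m_p/10}\le w^{-\varepsilon\gamma\theta n/200}.$$
This absorbs the $e^{o(n)}$ choices and proves the theorem. ∎

### B.4 Proof of Theorem 2

Put $w=\lfloor\sqrt{\log n}\rfloor$. Since $|\mathcal X|\le4^n(2n+1)^4$, Theorem 3 and a union bound handle all $w$-varied members of $\mathcal X$.

Assume $\mathcal G$, and let $x\in\mathcal X$ not be $w$-varied. Then $x_t/d_t$ is constant outside a set of fewer than $2w$ nodes. This constant is zero, because $x$ has at most four values and, by (T2), each degree occurs $o(n)$ times. So $x$ has a support $I$ with $|I|<2w$.

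Consider the integer vector
$$x'=\Bigl(\prod_{t\in I}d_t\Bigr)AD^{-1}x .$$
It satisfies $L(x')\subseteq L(x)$ and $\|x'\|_\infty\le e^{\log^2n}$. By (T3), it has $n^{1-o(1)}$ zero entries and $n^{1-o(1)}$ nonzero entries. It is therefore $\lfloor n^{\varepsilon/4}\rfloor$-varied.

The vector $x'$ is specified by $x$ and fewer than $2w$ columns of $A$. So it belongs to a deterministic family of size at most $2^{3wn}$. Theorem 3 gives failure probability $n^{-\Omega(n)}$ for each member, and a second union bound completes the proof. ∎

### B.5 Proof of Theorem 4

Fix a large prime $\ell$, and then take $\theta$ small in terms of $\ell$. Matrices in this section are over $\mathbb F_\ell$. We show that $\det(zD-A)$ consists mostly of irreducible factors of degree greater than $\theta n$.

**Step 1. Conditioning on the degree residues.** Put $K=\lceil\log^2n\rceil$. Given the graph induced on any $n-K$ nodes, every value of $d\bmod\ell$ has probability $(1+o(1))\ell^{-n}$.

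Indeed, the edges to the other $K$ nodes make the first $n-K$ residues independent, each uniform up to relative error $e^{-\Omega(K)}$. For the edges among those $K$ nodes, use Fourier inversion. A vector $\chi\in\mathbb F_\ell^K$ with $s$ nonzero entries has at least $sK/5$ pairs with $\chi_i+\chi_j\ne0$. So the nontrivial Fourier coefficients have total modulus $o(1)$.

Condition on $d\bmod\ell$. Put $Z=\{i:\ell\mid d_i\}$ and $\nu=\sum_id_i\bmod\ell$. With probability $1-1/\ell-o(1)$, we have $\nu\ne0$ and every residue occurs between $n/(2\ell)$ and $2n/\ell$ times.

Order the nodes, as a function of the residues, with $Z$ first and with $\sum_{i>k}d_i\not\equiv0$ for $n/5\le k<n$. This can be done greedily from the end, since two distinct nonzero residues always remain available. By Bayes' rule, $A_{[n-K]}$ is uniform up to a factor $1+o(1)$. By Lemma 4(a), $A_Z$ is invertible except with a probability that tends to zero as $\ell\to\infty$. Assume this from now on.

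Define
$$M(z)=zD-A-(z-1)dd^\top/\nu .$$
Taking a Schur complement in the basis $e_1,\dots,e_{n-1},\mathbf 1$ gives
$$\det(zD-A)=\nu(z-1)\det M_{n-1}.$$
For $n/5\le k<n$, the coefficient of $z$ in $M_k$ vanishes on the rows and columns in $Z$. By our ordering and the matrix determinant lemma, it is invertible on $[k]\setminus Z$. Thus $\deg\det M_k=k-|Z|$. Lemma 4(b) gives $\tau_{n-K}\le n^{1-c}$ whp.

**Step 2. The last $K$ nodes.** There is $J=J(\ell)$ such that whp the following configuration does not exist:

- sets $H\subseteq V\subseteq[n]$ with $|H|\ge n/10$;
- a diagonal matrix $D'$ with at most $2n/\ell$ zeros;
- independent vectors $u_0,\dots,u_J\in\mathbb F_\ell^V$ that vanish on $H$ and satisfy $A_Vu_j=D'u_{j+1}$ for $j<J$.

To see this, specify $H,V,D',u_0$ and the entries of the other $u_j$ at the zeros of $D'$. There are at most $4^n\ell^{2n+2Jn/\ell}$ choices. Together with the edges avoiding $H$, they determine every $u_j$. The equations in the rows $H$ then hold with probability at most $2^{-J|H|}$. The union bound succeeds for large $\ell$ and $J$.

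Fix $n-K\le k\le n-2$. Condition on the exact degrees, on all edges except those between $[k]$ and $\{k+1,n\}$, and on the sums $A_{j,k+1}+A_{j,n}$ for $j\le k$. Let $H_k$ be the set where this sum is one. The neighbors of $k+1$ in $H_k$ form a uniform subset of prescribed size. By (T3), we may assume that $|H_k|\sim n/2$ and that this size is $\sim n/4$. Such a subset is a vector of independent balanced bits, conditioned on a value of their sum that has probability at least $1/(n+1)$.

Let $\mathcal A$ be a quotient of $\mathcal R_k$ of dimension $t$, and let $f$ list the images of the $e_i$. Then
$$(A_{[k]}f)_i=d_i(zf_i-\kappa)$$
for some $\kappa\in\mathcal A$. Suppose that $\{f_i:i\in H_k\}$ spans dimension $r$. Consider the functionals $\omega$ that vanish on $z^j\kappa$ and $z^jf_i$ for all $i\in H_k$ and $j\le J$. There are at least $\ell^{t-(J+1)(r+1)}$ of them.

Each gives vectors $u_j=\omega(z^jf)$ satisfying the forbidden relations, so these vectors must be dependent. By (1), $\omega$ then vanishes on an ideal generated by a nonzero polynomial of degree at most $J$. At most $\ell^{2J+1}$ functionals do so. Hence $r\ge t/(J+1)-3$.

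Lemma 1(a) and Lemma 3 now bound every $\operatorname{loss}_k$. By (2), whp
$$\tau_{n-2}\le\Delta,\qquad\dim\mathcal M_{n-2}/\langle b\rangle\le\Delta,\tag{8}$$
where $b=b_{n-2}$ and $\Delta=n^{1-c}$.

Write $\phi=\det M_{n-1}$, $\phi_1=\det M_{n-2}$ and $R=M_{n-2}^{-1}$. Then
$$\phi/\phi_1=M_{n-1,n-1}-b^\top Rb.\tag{9}$$
By (1), the coefficient of $z^{-1}$ in $\mu^\top R\mu'$ is a nondegenerate pairing on $\mathcal M_{n-2}$. The denominator of (9) maps $\langle b\rangle$ into $\langle b\rangle^\perp$. By (8), this denominator has degree at least $\deg\phi_1-2\Delta$. Hence
$$\deg\gcd(\phi,\phi_1)\le2\Delta .$$

Put $\psi=\phi/\gcd(\phi,\phi_1)$. Call a power $g=\pi^j$ of a monic irreducible *admissible* if $\deg g\le2\theta n$ and the $\pi$-primary part of $\phi_1$ has degree at most $2\Delta$. Every prime power divisor of $\psi$ of degree at most $2\theta n$ is admissible.

**Step 3. A rank bound.** Let $g$ be admissible, and let $u\ne0$ be a polynomial of smaller degree. For a rational function $F$, set
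$$\omega_u(F)=\sum_{\alpha:\,g(\alpha)=0}\operatorname{Res}_{z=\alpha}(uF/g)\in\mathbb F_\ell .$$
We show that whp, for all such $g,u$, the matrix $X=\omega_u(R)$ has an off-diagonal submatrix of rank at least $c_0n$ inside $H_{n-2}$. Here $c_0>0$ is absolute.

Restrict all matrices to $Y=[n-2]\setminus Z$. Write $\approx$ for equality up to rank $O((\theta+1/\ell)n)$, with an absolute implied constant. Eliminating $Z$ gives
$$R_Y=(z-T)^{-1}N^{-1},\qquad N=(D-dd^\top/\nu)_Y,\qquad T\approx D^{-1}A .$$
Thus $XN$ commutes with $T$. The residue theorem gives
$$g(T)XN=-u(T)(I-\Pi)\approx-u(T),\tag{10}$$
where $\Pi$ projects onto the $\pi$-primary part. By (8), every nonzero polynomial $h$ satisfies
$$\dim\ker h(T)\le\deg h+\Delta.\tag{11}$$

We first check that $\operatorname{rank}(X-\Sigma)>n/100$ for every diagonal $\Sigma$. Suppose otherwise, and put $\Gamma=\Sigma D$. Then $\Gamma A-A\Gamma$ has rank less than $n/40$.

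If no diagonal value of $\Gamma$ occurs more than $0.9|Y|$ times, there are two sets of $\lceil n/20\rceil$ nodes on which $\Gamma$ takes disjoint sets of values. The corresponding block $((\Gamma_{ii}-\Gamma_{jj})A_{ij})$ has rank at least $n/40$. This holds whp for all $\Gamma$ at once, by the proof of (T4) with an extra union over $\ell^n$ choices.

Therefore some value $\sigma$ occurs more than $0.9|Y|$ times. By (10), $(u+\sigma g)(T)$ then has rank less than $n/5$. Since $u+\sigma g\neq0$, this contradicts (11).

Next we remove the dependence of $X$ on $H_{n-2}$. Define $T_0$ by letting $NT_0$ be $NT$ with all rows and columns beyond node $n-20$ set to zero. Then $\operatorname{rank}(T-T_0)\le40$, so $g(T)\approx g(T_0)$ and $u(T)\approx u(T_0)$. Using a fixed choice of generalized inverse, put
$$X_0=-g(T_0)^+u(T_0)N^{-1}.$$
This matrix is determined by $g,u$, the residues and $A_{[n-20]}$. By (10) and (11), $X\approx X_0$.

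Let $(X_0)_{I,J}$ be a largest nonsingular off-diagonal submatrix, of order $r$. By maximality, its Schur complement is diagonal on the indices outside $I\cup J$. So $X_0$ is within rank $5r$ of a diagonal matrix, and $r\ge n/1000$.

Now reveal $A_{[n-20]}$ and, for each $j\le n-20$, its number of neighbors among the last 20 nodes. Drop the conditioning on the last 20 residues, which by Step 1 costs a factor $O(\ell^{20})$. By (T3), only $(2^{-19}+o(1))n$ nodes have $0$ or $20$ such neighbors. Every other $j\le n-20$ belongs to $H_{n-2}$ independently, with probability at least $1/10$.

Sample the rows of $(X_0)_{I,J}$ first, choose a column basis for them, and then sample the columns. Two Chernoff bounds show that the part inside $H_{n-2}$ has rank at least $2c_0n$, except with probability $2e^{-c_0n}$. A union bound over the $\ell^{O(\theta n)}$ pairs $(g,u)$, together with $X\approx X_0$, proves the rank bound.

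**Step 4. Counting small factors.** Use the conditioning of Step 2 with $k=n-2$. It determines $R$ and $H_{n-2}$; assume that they satisfy Step 3. By (9), $\omega_u(\phi/\phi_1)$ is a quadratic polynomial in the remaining bits, with matrix $-X_{H_{n-2}}$.

Express the constraint on their sum as an integral over the parameter $\tau$ in Lemma 1(c). For $u\ne0$, this gives
$$\bigl|\mathbb E\,e^{2\pi i\,\omega_u(\phi/\phi_1)/\ell}\bigr|\le2(n+1)e^{-c_\ell c_0n}.$$
If $g\mid\psi$, then $\omega_u(\phi/\phi_1)=0$ for every $u$. Averaging over $u$, with $\theta$ small, yields
$$\Pr[g\mid\psi]\le2\,\ell^{-\deg g}$$
for every admissible $g$.

Recall that $\sum_{\deg\pi^j=k}\deg\pi=\ell^k$. So the sum of $\deg\pi$ over the admissible powers $\pi^j$ dividing $\psi$ has expectation at most $4\theta n$. There are $O(\ell^{k/2})$ proper prime powers of degree $k$, so whp none with degree in $(\theta n,2\theta n]$ divides $\psi$. On that event, this sum counts every irreducible factor of degree at most $\theta n$ with its full multiplicity.

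By Markov's inequality, those factors have total degree at most $\sqrt\theta\,n$, except with probability $4\sqrt\theta+o(1)$. Therefore the irreducible factors of $\det(zD-A)\bmod\ell$ of degree greater than $\theta n$ have total degree at least
$$n-1-|Z|-2\Delta-\sqrt\theta\,n\ge(1-3/\ell-\sqrt\theta)\,n .$$
Factor $\det(zD-A)$ over $\mathbb Z$. Each of these large factors must come from an irreducible integer factor of degree greater than $\theta n$. Taking $\ell$ large and then $\theta$ small proves the theorem. ∎

### B.6 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Fix $\delta>0$, take $\theta$ from Theorem 4, and assume the conclusion of Theorem 2. Let $\lambda$ have degree at least $\theta n$, and let $y$ be any eigenvector for $\lambda$.

Suppose $x^\top y=0$ for some $x\in\mathcal X$. Since $P$ is self-adjoint for $D$, the $D$-orthogonal complement of $L(x)$ is a rational $P$-invariant subspace whose real span contains $y$. Its dimension is at least the degree of $\lambda$, contradicting Theorem 2.

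Taking $x=e_1$ shows that $\lambda$ is simple. The nonzero vectors in $\{0,\pm1\}^n$ give the second condition of Definition 1. The vectors $|a|b-|b|a$ of Section 3.1 give the third. Thus, with probability at least $1-\delta-o(1)$, at most $\delta n$ eigenvalues are not complete. Since $\delta$ is arbitrary, the theorem follows. ∎

*Proof of Corollary 1.* For the first part, choose $k=o(n)$ that whp exceeds the number of eigenvalues that are not complete. The lowest eigenvector $u_1\propto D^{1/2}\mathbf 1$ converts each other eigenvector $u_j$ into an eigenvector of $P$, by entrywise division. One of the resulting eigenpairs is complete.

For the second part, let $\mathcal C_j$ consist of the graphs whose $j$-th eigenvalue is complete. By Theorem 1 and averaging, $\Pr[G\in\mathcal C_j]=1-o(1)$ for all but $o(n)$ indices $j$. On the finite set $\mathcal C_j$, the map $G\mapsto[\lambda_j\mathbf 1,y_j^*]$ is injective and permutation equivariant. So $f$ is a continuous invariant function of $[X,\lambda_j\mathbf 1,y_j^*]$ on a compact set. A universal set network, such as DeepSets [19], approximates it. ∎

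*Precision.* Keep the setting of the proof of Theorem 1. Take $y$ to be a nonzero column of $\operatorname{adj}(\lambda D-A)$, so that $\|y\|\le n^{O(n)}$. For $x\in\mathcal X$, the nonzero number $x^\top y$ is an integer polynomial in $\lambda$, of degree below $n$ and with coefficients of size $n^{O(n)}$. The minimal polynomial of $\lambda$ has leading coefficient at most $n^n$, and all its roots lie in $[-1,1]$. The resultant of these two polynomials is a nonzero integer, so $|x^\top y|/\|y\|\ge n^{-O(n^2)}$. Every other graph thus violates the eigenvector equation by at least $n^{-O(n^2)}$, which is visible with $O(n^2\log n)$ bits per entry.

## References

[1] J. Ma, Y. Wang, Y. Wang. Laplacian canonization: a minimalist approach to sign and basis invariant spectral embedding. NeurIPS 2023. arXiv:2310.18716.

[2] G. Ma, Y. Wang, D. Lim, S. Jegelka, Y. Wang. A canonicalization perspective on invariant and equivariant learning. NeurIPS 2024. arXiv:2405.18378.

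[3] S. Hordan, N. Dym, T. Seppelt. Weisfeiler–Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446.

[4] V. Arvind, F. Fuhlbrück, J. Köbler, O. Verbitsky. On a hierarchy of spectral invariants for graphs. STACS 2024. arXiv:2310.04391.

[5] Z. Xiang. Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047.

[6] A. Ferber, V. Jain, A. Sah, M. Sawhney. Random symmetric matrices: rank distribution and irreducibility of the characteristic polynomial. Math. Proc. Cambridge Philos. Soc., 2023.

[7] D. Lim et al. Sign and basis invariant networks for spectral graph representation learning. arXiv:2202.13013.

[8] S. Segarra, A. Marques, G. Mateos, A. Ribeiro. Network topology inference from spectral templates. IEEE Trans. Signal Inf. Process. Netw., 2017.

[9] Y. De Castro, T. Espinasse, P. Rochet. Reconstructing undirected graphs from eigenspaces. JMLR, 2017.

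[10] S. O'Rourke, B. Touri. On a conjecture of Godsil concerning controllable random graphs. SIAM J. Control Optim., 2016.

[11] N. Christoffersen, K. Luh, H. Nguyen, J. Wang. Eigenvalue gaps of the Laplacian of random graphs. arXiv:2501.00234.

[12] S. Eberhard. The characteristic polynomial of a random matrix. Combinatorica, 2022.

[13] L. Bary-Soroker, D. Koukoulopoulos, G. Kozma. Irreducibility of random polynomials: general measures. Invent. Math., 2023.

[14] K. Costello, T. Tao, V. Vu. Random symmetric matrices are almost surely nonsingular. Duke Math. J., 2006.

[15] A. Ferber, V. Jain, Y. Zhao. On the number of Hadamard matrices via anti-concentration. Combin. Probab. Comput., 2022.

[16] H. Finner. A generalization of Hölder's inequality and some probability inequalities. Ann. Probab., 1992.

[17] Z. Füredi, J. Komlós. The eigenvalues of random symmetric matrices. Combinatorica, 1981.

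[18] S. Graham, G. Kolesnik. *Van der Corput's Method of Exponential Sums*. Cambridge University Press, 1991.

[19] M. Zaheer et al. Deep sets. NeurIPS 2017.
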